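# Approximation of Knapsack Problems with Conflict Graphs by Sparse Containers

Claude

*Autonomous unpublished manuscript*

**Abstract**

The knapsack problem with conflict graph (KCG) is the maximum weight independent set problem (MWIS) with a budget. Approximation schemes for it have been found class by class, by adapting a particular algorithm for MWIS. We give a general reduction. Let $\mathcal C$ be a hereditary graph class whose bipartite members exclude a fixed induced minor. Then every polynomial-time algorithm with constant approximation ratio $\rho$ for MWIS on $\mathcal C$ yields a randomized polynomial-time $(\rho-\varepsilon)$-approximation for KCG on $\mathcal C$. This holds for every fixed $\varepsilon>0$ and every fixed number of budgets.

The reduction rests on a structural theorem. In a graph excluding a fixed induced bipartite subgraph, all weighted independent sets are covered by polynomially many explicit convex cones of arbitrarily small constant edge density. This property characterizes the hereditary classes that omit some bipartite graph.

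As an application we consider perfect graphs with finitely many forbidden induced subgraphs. KCG has a randomized PTAS if one of the forbidden graphs is a disjoint union of paths and subdivided claws. In all other cases it is $\mathcal{NP}$-hard to approximate within some constant, assuming the Small Set Expansion Hypothesis.

*Keywords:* knapsack problem, conflict graph, induced minor, perfect graph, Scarf's lemma

*MSC:* 90C27, 05C85, 68W25

## 1. Introduction

In the 0-1 knapsack problem with conflicts, certain pairs of items may not be packed together. These pairs are the edges of a graph $G=(V,E)$ on the $n$ items. We allow a fixed number $d$ of capacity constraints. With nonnegative rational data, the *knapsack problem with conflict graph* is

$$
\begin{aligned}
(KCG)\qquad \max\ & \sum_{v\in V}p_vx_v\\
\text{s.t. }\ & \sum_{v\in V}w^i_vx_v\le c_i && i=1,\dots,d,\\
& x_u+x_v\le 1 && uv\in E,\\
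& x_v\in\{0,1\} && v\in V.
\end{aligned}
$$

Pferschy and Schauer [25, 26] studied the case $d=1$. They gave FPTASs for graphs of bounded treewidth, weakly chordal graphs, $P_5$-free graphs and several classes of hole-free graphs, and a PTAS for minor-free graphs. Each of these results carries the budget through a known algorithm for the *maximum weight independent set problem* (MWIS). This raises the question of when the mere existence of an algorithm for MWIS suffices.

The general answer known so far loses a constant factor. By Lagrangian relaxation, a $\rho$-approximation for MWIS gives the ratio $\rho/(1+\rho)-\varepsilon$ for one budget (Kulik et al. [19]). Doron-Arad and Shachnai [12] obtained the ratio $1/2$ on perfect graphs. They showed that this is optimal already on bipartite graphs, under the Small Set Expansion Hypothesis (SSEH).

On line graphs the loss can be avoided; see Berger et al. [5], Chekuri et al. [9] and Grandoni et al. [16]. These algorithms patch matchings together along paths and cycles. Patching fails in the presence of large induced bicliques, because two independent sets that are completely joined cannot be mixed at all.

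Dense pairs of this kind can be removed in quasi-polynomial time. Chudnovsky et al. [10] guess logarithmically many vertices of the optimum. Bonnet and Chang [6] condition a linear relaxation on polylogarithmically many vertices and obtain a QPTAS for MWIS on every class excluding an induced minor. Logarithmically many vertices may be needed to dominate all vertices with many neighbors in the optimum, even in split graphs. Our main task is to reach small density in polynomial time.

We prove the following results.

1. If $G$ excludes a fixed induced bipartite subgraph, then polynomially many sparse convex cones contain all weighted independent sets of $G$ (Theorem 4). The hypothesis is necessary (Proposition 9). This is an approximate counterpart of the theorem of Farber [15], Balas and Yu [4] and Alekseev [2] that graphs without a fixed induced matching have polynomially many maximal independent sets.

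2. If the bipartite members of a hereditary class exclude an induced minor, then KCG can be approximated on the class as well as MWIS, up to an additive $\varepsilon$ in the ratio (Theorem 10). The reduction takes randomized polynomial time. All the classes listed above from [25, 26] satisfy the hypothesis. Conditions on induced bipartite subgraphs were used earlier by Dyer et al. [13] for counting independent sets.

3. For perfect graphs with finitely many forbidden induced subgraphs, we determine when KCG has a randomized PTAS (Theorem 17). The negative half assumes SSEH.

Table 1 lists some consequences. The exponents of our running times are very large, and the reduction does not give FPTASs.

| conflict graphs | ratio from [12, 19], $d=1$ | this paper, fixed $d$ |
|---|---|---|
| fork-free | $1/2-\varepsilon$ | PTAS |
| $(F,K_{s,s})$-free, $F\in\mathcal S$ | $1/2-\varepsilon$ | PTAS |
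| perfect, excluding an induced minor | $1/2$ | PTAS |
| perfect and $F$-free, $F\in\mathcal S$ | $1/2$ | PTAS |
| perfect and $F$-free, $F\notin\mathcal S$ | $1/2$ | hard within a constant (SSEH) |

Table 1: $\mathcal S$ is the family of disjoint unions of paths and subdivided claws. The schemes are randomized.

### 1.1. Basic Definitions

We write $[k]=\{1,\dots,k\}$, and $N(v)$ is the open neighborhood of $v$. Approximation ratios lie in $(0,1]$.

**Definition.** *Forbidden structures.* A graph is *$H$-free* if no induced subgraph is isomorphic to $H$. A class is *hereditary* if it is closed under induced subgraphs. An *induced minor* arises by deleting vertices and contracting edges. Equivalently, its vertices correspond to disjoint connected *branch sets*, two of which are joined by an edge exactly if the corresponding vertices are adjacent.

**Definition.** *Density.* For $x\in\mathbb R_+^V$ and $S\subseteq V$, let $x(S)=\sum_{v\in S}x(v)$ and $|x|=x(V)$. The vector $x|_S$ agrees with $x$ on $S$ and vanishes elsewhere. We call $x$ a *distribution on $S$* if $x(S)=|x|=1$. Put
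$$e(x,y)=\sum_{u\in V}x(u)\,y(N(u)).$$
This form is symmetric and bilinear. For distributions it is the probability that independent samples from $x$ and $y$ are adjacent. A convex cone $X\subseteq\mathbb R_+^V$ is *$\delta$-sparse* if $e(x,y)\le\delta|x||y|$ for all $x,y\in X$.

**Definition.** *Shattering.* A family $\mathcal A$ of sets *shatters* $\Sigma$ if every subset of $\Sigma$ equals $A\cap\Sigma$ for some $A\in\mathcal A$. For a nonempty family of subsets of $[M]$ let
$$R(\mathcal A)=\mathbb E_\sigma\max_{A\in\mathcal A}\frac1M\sum_{j\in A}\sigma_j\in[0,1],$$
where $\sigma$ is uniform in $\{-1,1\}^M$.

We use three classical results.

**Theorem 1** (Scarf [28]; for this form see [23]). *Let $Q$ be a nonnegative matrix without zero rows or columns, and let $b$ be a positive vector. Suppose that each row linearly orders the columns in which it is positive. Then there is $\lambda\ge0$ with $Q\lambda\le b$ such that for every column $j$ some row $i$ has the following properties: $Q_{ij}>0$, $(Q\lambda)_i=b_i$, and row $i$ ranks every column $j'$ with $Q_{ij'}\lambda_{j'}>0$ at least as high as $j$.*

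**Theorem 2** (Erdős [14]). *Given $k$, $L'$ and $\theta>0$, for all sufficiently large $L$, every subset of $[L]^k$ of size at least $\theta L^k$ contains a product $\Lambda_1\times\dots\times\Lambda_k$ with all $|\Lambda_i|=L'$.*

**Lemma 3.** *For every $\theta>0$ there is $\zeta(\theta)>0$ such that every family $\mathcal A$ of subsets of $[M]$ with $R(\mathcal A)\ge\theta$ shatters a set of size at least $\zeta(\theta)M$.*

*Proof.* We combine the lemmas of Massart and of Sauer and Shelah (see [22, Ch. 3]). The first gives $R(\mathcal A)\le\sqrt{2\ln|\mathcal A|/M}$. If all shattered sets are smaller than $\zeta M$ and $\zeta\le1/2$, the second gives
$$\ln|\mathcal A|\le M\bigl(-\zeta\ln\zeta-(1-\zeta)\ln(1-\zeta)\bigr).$$
For small $\zeta$ this forces $R(\mathcal A)<\theta$. □

If $\mathcal A$ is random and $\mathbb E R(\mathcal A)\ge\theta$, then $R(\mathcal A)\ge\theta/2$ with probability at least $\theta/2$. We use this observation twice.

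## 2. Sparse Containers for Independent Sets

This section proves the structural result behind the reduction.

**Theorem 4.** *Fix a bipartite graph $H$ and $\delta>0$. For an $H$-free graph $G$ one can compute in deterministic polynomial time a list of $\delta$-sparse cones such that every nonnegative vector with independent support lies in one of them. Each cone is given as the projection of an explicit system of linear inequalities.*

Throughout the section, $h=|V(H)|$, the graph $G$ is $H$-free, and $I$ is a fixed independent set. Constants never depend on $G$ or $I$. We may assume that $1/\delta$ is an integer. The forbidden subgraph is used only through the following lemma.

**Lemma 5.** *There are no independent sets $A,B$ with $|A|=h$ such that $\{N(b):b\in B\}$ shatters $A$.*

*Proof.* Identify $A$ with $V(H)$, and let $(A_1,A_2)$ be a bipartition of $H$. For $a\in A_2$ choose $b_a\in B$ with $N(b_a)\cap A=N_H(a)\cup\{a\}$. These vertices are distinct. They lie outside $A$, since each has a neighbor in $A$. Together with $A_1$ they induce $H$. □

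### 2.1. Cones of Bounded Cost

Let $\mathbb R_+^S$ be the cone of nonnegative vectors supported in $S\subseteq V$. We build cones by three rules and give each expression a *cost*.

- The cones $\mathbb R_+^V$, $\mathbb R_+^{N(v)}$ and $\mathbb R_+^{V\setminus N(v)}$, for $v\in V$, have cost 1.
- The cost of $X\cap Y$ and of $X+Y$ is the sum of the costs of $X$ and $Y$.
- If $1/\eta$ is a positive integer, the following cone costs $1/\eta$ more than $X$:
$$X^\eta=\{y\ge0:\ e(x,y)\le\eta|x||y|\text{ for all }x\in X\}.$$

For fixed $C$ there are $O(n^C)$ expressions of cost at most $C$. Each describes the projection of a linear system that can be written down in polynomial time. For the first two rules this is clear. For the third, let $X=\{x:\exists z,\ Ax+Bz\ge0\}$, and let $A_G$ be the adjacency matrix of $G$. By Farkas' lemma, a vector $y\ge0$ lies in $X^\eta$ exactly if some $\lambda\ge0$ satisfies
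$$A^T\lambda=\eta|y|\mathbf 1-A_Gy,\qquad B^T\lambda=0.$$
By definition, the cone $X\cap X^\eta$ is always $\eta$-sparse.

**Definition.** *Tame distributions.* Let $\alpha,\beta$ be distributions on $I$. A cone $X$ *shields $\alpha$ from $\beta$ at level $\delta$* if $\alpha\in X$ and $e(x,\beta)\le\delta|x|$ for all $x\in X$. We call $\beta$ *$(C,\delta)$-tame* if every distribution $\alpha$ on $I$ is shielded from $\beta$ at level $\delta$ by some cone of cost at most $C$.

The point mass at $v\in I$ is $(1,\delta)$-tame, as the cone $\mathbb R_+^{V\setminus N(v)}$ shows. We will prove that all distributions on $I$ are tame at constant cost. First we show that it suffices to shield a distribution from itself. The argument is a variant of the symmetrization method of Vapnik and Chervonenkis.

**Lemma 6.** *For every $\delta$ there are $C_0$ and $\eta>0$, with $1/\eta$ an integer, such that the following holds. If a cone of cost $C$ shields $\beta$ from itself at level $\eta$, then $\beta$ is $(2C+C_0,\delta)$-tame.*

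*Proof.* Put $M=\lceil h/\zeta(\delta/4)\rceil$, choose $\eta$ with $4^M\eta<\delta/4$, and let $C_0=1/\eta+M+1/\delta$. If $X$ is the given cone, then $Y=X\cap X^\eta$ is $\eta$-sparse and contains $\beta$. For $Z\subseteq I$ with $|Z|\le M$, the cone
$$Y_Z=Y\cap\bigcap_{z\in Z}\mathbb R_+^{V\setminus N(z)}$$
also contains $\beta$. Let $\alpha$ be a distribution on $I$. If $\alpha\in(Y_Z)^\delta$ for some $Z$, this cone shields $\alpha$ from $\beta$ as required.

Otherwise, fix for every $Z$ a distribution $y_Z\in Y_Z$ with $e(y_Z,\alpha)>\delta$. Draw $z_1,\dots,z_M$ independently from $\alpha$. Then, independently for each $\sigma\in\{-1,1\}^M$, draw a vertex $g_\sigma$ from $y_Z$ with $Z=\{z_j:\sigma_j=-1\}$. Let $\mathcal A$ consist of the sets $A_\sigma=\{j:z_j\in N(g_\sigma)\}$.

If $\sigma_j=-1$, then $j\notin A_\sigma$. If $\sigma_j=1$, then $z_j$ is independent of $g_\sigma$, so $j\in A_\sigma$ with probability greater than $\delta$. Thus $\mathbb ER(\mathcal A)\ge\delta/2$, and with probability at least $\delta/4$ the family $\mathcal A$ shatters $h$ indices. The corresponding vertices $z_j$ are necessarily distinct.

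Since $Y$ is $\eta$-sparse, the probability that some two of the $g_\sigma$ are adjacent is at most $4^M\eta<\delta/4$. Hence some outcome contradicts Lemma 5. □

### 2.2. Decomposing a Distribution

We will write $\beta$ as a mixture of tame distributions that are as widely spread as possible. The attainable spread can differ greatly between vertices, so we compare distributions vertex by vertex. Scarf's lemma provides the appropriate notion of optimality.

**Lemma 7.** *Let $\beta$ be a distribution, and let $\mathcal T$ be a set of distributions on $\operatorname{supp}\beta$ that contains all point masses there. Then there are a random member $\nu$ of $\mathcal T$, taking finitely many values, and a vector $m$ such that*

*(a) $\mathbb E\nu=\beta$, and always $\nu\le m$;*

*(b) every $\nu'\in\mathcal T$ has a vertex $v$ in its support with $\nu'(v)+\beta(v)\ge m(v)$.*

*Proof.* Group the members $\nu$ of $\mathcal T$ by their support and by the integers $\lfloor\nu(v)/\beta(v)\rfloor$, $v\in\operatorname{supp}\beta$. There are finitely many groups, and each point mass forms its own group. Let $Q$ have a row for each vertex of $\operatorname{supp}\beta$, and one representative of each group as a column. Each row ranks smaller positive entries higher, with ties broken arbitrarily.

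Apply Theorem 1 with $b=\beta$. The point masses force every row to be tight. Hence $Q\lambda=\beta$, and $\lambda$ is a probability vector. Draw $\nu$ according to $\lambda$, and let $m(v)$ be the largest value taken by $\nu(v)$. This gives (a).

For $\nu'\in\mathcal T$ with representative $\nu''$, the theorem provides a vertex $v$ in their common support with $m(v)\le\nu''(v)\le\nu'(v)+\beta(v)$. □

### 2.3. The Induction

**Definition.** *Grids.* A *$(k,L)$-grid* is an array of vertices $u_{i,\ell}$, $i\in[k]$, $\ell\in[L]$, in which vertices from different rows are nonadjacent. Edges within a row are allowed. For $a\in[L]^k$, the *cell* $W_a$ consists of all $v\in V$ such that, for all $i$ and $\ell$, the vertex $v$ is adjacent to $u_{i,\ell}$ exactly if $\ell=a_i$. A distribution $\beta$ is *$(k,L)$-uniform* if for some $(k,L)$-grid we have $\beta(W_a)=L^{-k}$ for all $a$.

For $k=0$ the only cell is $V$, so every distribution is $(0,L)$-uniform.

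**Lemma 8.** *For every $k\in\{0,\dots,h\}$ and every $\delta$ there are $L$ and $C$ such that every $(k,L)$-uniform distribution on $I$ is $(C,\delta)$-tame.*

The idea is as follows. If shielding fails, we find vertices that can serve as a further row of the grid. They yield a distribution that is tame by induction but is spread more widely than Lemma 7 permits.

*Proof.* We use downward induction on $k$. For $k=h$ take $L=2$. If a distribution on $I$ were $(h,2)$-uniform, the neighborhoods of the vertices in $I$ would shatter the $h$ pairwise nonadjacent vertices $u_{1,1},\dots,u_{h,1}$. By Lemma 5 there is no such distribution, so the statement holds.

Let $k<h$. Take $\eta$ from Lemma 6, and put $\xi=\eta/8$ and $\zeta=\zeta(\xi/2)$. Let $L',C'$ be the constants for $k+1$ and $\xi$. Choose the remaining constants in this order:

- $L\ge k/\xi$ is large enough for Theorem 2 with $L'$ and density $\zeta/4$.
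- $M\ge2L^kL'/\zeta$ is so large that, with probability greater than $1-\xi/2$, no value occurs more than $2M/L^k$ times among $M$ independent uniform samples from $[L]^k$.
- $D=\lceil2^{M+2}/\xi^2\rceil$ and $\kappa=\xi/(4L^k2^D)$.
- $r=\max\{M,\lceil16/(\kappa\xi)\rceil\}$ and $r_0=\lceil r/\xi^2\rceil$.

Let $\beta$ be a $(k,L)$-uniform distribution on $I$, and put $\alpha_a=L^k\beta|_{W_a}$.

**Claim.** *For each $a\in[L]^k$, some cone $X_a$ of cost at most $kL+1+(r_0+r)C'$ shields $\alpha_a$ from $\beta$ at level $\eta$.*

Given the claim, the cone $\sum_aX_a$ has constant cost and shields $\beta$ from itself at level $\eta$. Lemma 6 then completes the induction. So fix $a$ and suppose that the claim fails.

*Step 1: Blocks.* Apply Lemma 7 to the set $\mathcal T$ of $(C',\xi)$-tame distributions on $\operatorname{supp}\beta$. Call the values of $\nu$ *blocks*. For each block fix a cone $X(\nu)$ of cost at most $C'$ that shields $\alpha_a$ from it at level $\xi$. Let
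$$B=\{v\in\operatorname{supp}\beta:\ m(v)\ge r\beta(v)\}.$$

For $v\notin B$ we have $\operatorname{Var}\nu(v)\le m(v)\beta(v)\le r\beta(v)^2$. The average $\gamma_0$ of $r_0$ independent blocks therefore satisfies $\mathbb E|\gamma_0(v)-\beta(v)|\le\xi\beta(v)$ for these $v$. Fix $r_0$ blocks with
$$\sum_{v\notin B}|\gamma_0(v)-\beta(v)|\le\xi.$$
Let $X_0$ be the intersection of their cones $X(\nu)$ with $\mathbb R_+^{W_a}$. The latter cone has cost at most $kL+1$. Then $\alpha_a\in X_0$, and every distribution $x\in X_0$ satisfies $e(x,\beta|_{V\setminus B})\le e(x,\gamma_0)+\xi\le2\xi$.

Let $B'$ consist of the vertices of $B$ whose cell index differs from $a$ in every coordinate. By uniformity, $\beta(B\setminus B')\le k/L\le\xi$.

For a set $\mathcal J$ of at most $r$ blocks, the cone $X_0\cap\bigcap_{\nu\in\mathcal J}X(\nu)$ contains $\alpha_a$ and has the cost allowed in the claim. As the claim fails, we can fix a distribution $x_{\mathcal J}$ in this cone with $e(x_{\mathcal J},\beta)>8\xi$. It is supported in $W_a$ and satisfies
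$$e(x_{\mathcal J},\nu)\le\xi\quad(\nu\in\mathcal J),\qquad e(x_{\mathcal J},\beta|_{B'})\ge5\xi.\tag{1}$$

*Step 2: A random experiment.* Independently draw blocks $\nu_1,\dots,\nu_r$ and uniform sign vectors $\sigma^1,\dots,\sigma^D\in\{-1,1\}^r$. Given these, draw independently

- a vertex $v_j$ from $\nu_j$, for each $j\in[r]$;
- a vertex $g_t$ from $x_{\mathcal J}$ with $\mathcal J=\{\nu_j:\sigma^t_j=-1\}$, for each $t\in[D]$.

Unconditionally, the $v_j$ are independent samples from $\beta$. Consider the event $v_j\in N(g_t)\cap B'$. Given $\sigma^t_j=-1$, it has probability at most $\xi$ by (1). Given $\sigma^t_j=1$, the vertex $v_j$ is independent of $g_t$, so the probability is at least $5\xi$. Hence
$$\mathbb E\bigl[\sigma^t_j\,\mathbf 1(v_j\in N(g_t)\cap B')\bigr]\ge2\xi.\tag{2}$$

Let $\gamma=\frac1r\sum_j\nu_j$ and
$$B''=\{v\in B':\ \gamma(v)\le\kappa m(v)/2\}.$$
Partition $B''$ into at most $L^k2^D$ *classes*, according to the cell of a vertex and its adjacency to $g_1,\dots,g_D$. Call a vertex *good* if it lies in a class of $\gamma$-mass at least $\kappa$. We show that
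$$\Pr[v_j\in B'\text{ and }v_j\text{ is not good}]\le\xi/2.\tag{3}$$

We have $\nu_j\le m$, and the other blocks are independent of $v_j$ with mean $\beta$. Since $\beta\le m/r$ on $B$, the expectation of $\mathbf 1(v_j\in B)\gamma(v_j)/m(v_j)$ is at most $2/r$. Markov's inequality gives
$$\Pr[v_j\in B'\setminus B'']\le\frac4{\kappa r}\le\frac\xi4.$$
Next, let $U$ be the union of the classes of mass below $\kappa$. Given the blocks and the $g_t$, the set $U$ is determined and $v_j$ has law $\nu_j$. The experiment and the definition of $U$ are symmetric in the indices $j\in[r]$. Therefore
$$\Pr[v_j\in U]=\mathbb E\,\nu_j(U)=\mathbb E\,\gamma(U)\le\kappa L^k2^D=\xi/4.$$
This proves (3).

*Step 3: A shattered set.* Let $\mathcal A=\{A_1,\dots,A_D\}$, where
$$A_t=\{j\in[M]:\ v_j\text{ is good and adjacent to }g_t\}.$$
Let $\pi$ be the empirical distribution of the restrictions of $\sigma^1,\dots,\sigma^D$ to $[M]$, and let $\pi_0$ be the uniform distribution on $\{-1,1\}^M$. For every outcome,
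$$\frac1{DM}\sum_{t=1}^D\sum_{j\in A_t}\sigma^t_j\le R(\mathcal A)+\|\pi-\pi_0\|_1.$$
By (2) and (3), the left side has expectation at least $3\xi/2$. Bounding the variance of each entry of $\pi$ gives $\mathbb E\|\pi-\pi_0\|_1\le\sqrt{2^M/D}\le\xi/2$. Thus $\mathbb ER(\mathcal A)\ge\xi$.

By Lemma 3 and the choice of $M$, there is an outcome in which $\mathcal A$ shatters a set $\Sigma$ of size at least $\zeta M$, and no cell contains $v_j$ for more than $2M/L^k$ indices $j\le M$. Fix this outcome. Every $v_j$ with $j\in\Sigma$ is good, because $j$ belongs to some $A_t$.

*Step 4: A further row.* The cells receiving fewer than $L'$ indices of $\Sigma$ account for at most $L^kL'\le\zeta M/2$ indices. Hence at least $\zeta L^k/4$ cells receive $L'$ or more. By Theorem 2, these include all cells indexed by some product $\Lambda=\Lambda_1\times\dots\times\Lambda_k$ with $|\Lambda_i|=L'$. Good vertices lie in $B'$, so $a_i\notin\Lambda_i$ for all $i$.

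For each $b\in\Lambda$ choose distinct indices $j(b,1),\dots,j(b,L')\in\Sigma$ whose vertices lie in $W_b$. As $\Sigma$ is shattered, for each $\ell\in[L']$ there is $t(\ell)$ with
$$A_{t(\ell)}\cap\Sigma=\{j(b,\ell):b\in\Lambda\}.$$
Restrict row $i$ of the grid to $\Lambda_i$, and append the row $g_{t(1)},\dots,g_{t(L')}$. The new vertices lie in $W_a$ and $a_i\notin\Lambda_i$, so they have no neighbors in the restricted rows. We obtain a $(k+1,L')$-grid. Its cell $(b,\ell)$ contains the whole class of $v_{j(b,\ell)}$.

Let $\nu'$ be the average, over all $(b,\ell)$, of $\gamma$ conditioned on that class. Then $\nu'$ is $(k+1,L')$-uniform, and so $\nu'\in\mathcal T$ by induction. But each $v$ in its support lies in $B''$, which gives
$$\nu'(v)+\beta(v)\le\frac{\gamma(v)}\kappa+\frac{m(v)}r\le\frac{m(v)}2+\frac{m(v)}r<m(v).$$
This contradicts Lemma 7(b) and proves the claim. □

*Proof of Theorem 4.* Take $C$ from Lemma 8 with $k=0$. Output $X\cap X^\delta$ for all expressions $X$ of cost at most $C$. These cones are $\delta$-sparse. Any distribution $\beta$ on an independent set is shielded from itself at level $\delta$ by one such $X$. This says precisely that $\beta\in X\cap X^\delta$. □

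A hereditary class that is not covered by Theorem 4 contains all bipartite graphs. For such a class the conclusion fails.

**Proposition 9.** *For $\delta<1/8$ there are arbitrarily large bipartite graphs in which $n^{\Omega(\log n)}$ $\delta$-sparse cones are needed to cover the incidence vectors of all independent sets.*

*Proof.* Take two copies of $[q]\times\{0,1\}^q$. Join $(i,a)$ in the first copy to $(j,b)$ in the second if $a_j\ne b_i$. The indexed rows and columns of a binary $q\times q$ matrix form an independent set of size $2q$.

If two matrices differ in at least $q^2/4$ entries, the corresponding incidence vectors $x,y$ satisfy $e(x,y)\ge q^2/2=|x||y|/8$. They therefore need different cones. The Gilbert–Varshamov bound gives $2^{\Omega(q^2)}$ matrices at least this far apart, while $n=2q2^q$. □

## 3. From Independent Set to KCG

In this section $\mathcal C$ is a hereditary class whose bipartite members exclude a fixed graph $H$ as an induced minor. Let $H^s$ arise from $H$ by subdividing each edge once. It is bipartite and has $H$ as an induced minor. Hence all graphs in $\mathcal C$ are $H^s$-free, and Theorem 4 applies.

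We prove a statement that treats profits and weights alike.

**Theorem 10.** *Let $\mathcal C$ be a hereditary class whose bipartite members exclude a fixed induced minor. Suppose that MWIS has a polynomial-time $\rho$-approximation on $\mathcal C$, with $\rho$ constant. For every fixed $d$ and $\varepsilon>0$ there is a randomized polynomial-time algorithm with the following property. Given $G\in\mathcal C$ and $f_1,\dots,f_d\in\mathbb Q_+^V$, it outputs a list of independent sets such that for every independent set $I$ some listed set $J$ satisfies*
$$(\rho-\varepsilon)f_i(I)\le f_i(J)\le f_i(I)\qquad\text{for all }i\in[d].$$

We may assume that $\rho$ and $\varepsilon$ are rational and that $\varepsilon<\rho$.

### 3.1. Separators

The following theorem is the only source of randomness in the reduction.

**Theorem 11** (Korhonen and Lokshtanov [18, Theorem 1.1]). *For every fixed $H$ there is a randomized polynomial-time algorithm which, given a graph $G$ without an induced minor $H$, finds $O_H(\sqrt{|E(G)|})$ vertices whose deletion leaves components with at most $2|V(G)|/3$ vertices each.*

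**Lemma 12.** *For all $H$, $R\ge1$ and $\varepsilon>0$ there is $\theta\in(0,1]$ with the following property. Let $G$ exclude $H$ as an induced minor, and let $s\in\mathbb Q_+^V$ satisfy $|s|\le R$, $\max_vs(v)\le\theta$ and $e(s,s)\le\theta$. Then one can find in randomized polynomial time a set $S$ such that $S$ and each component of $G-S$ have $s$-weight at most $\varepsilon$.*

*Proof.* Let $q=\lceil n/\theta\rceil$. Replace each vertex $v$ by a clique of $\lfloor qs(v)\rfloor+1$ copies, and join the cliques of adjacent vertices completely. Call the result $G^+$.

The graph $G^+$ excludes $H^s$ as an induced minor. Otherwise, project the branch sets to $G$. Nonadjacent vertices of $H^s$ give disjoint sets with no edges between them. For each edge $ab$ of $H$, take a shortest path between the sets of $a$ and $b$ through the set of the subdividing vertex, and add its interior to the set of $a$. This yields branch sets for $H$ in $G$, a contradiction.

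The clique sizes divided by $q$ form a vector $s^+\ge s$ with $|s^+-s|\le\theta$. Thus $G^+$ has at most $2Rq$ vertices, and its number of edges is at most
$$\frac{q^2}2\Bigl(e(s^+,s^+)+\sum_vs^+(v)^2\Bigr)\le4R\theta q^2.$$
Apply Theorem 11 repeatedly to components with more than $\varepsilon q/2$ vertices. The recursion has $O(1+\log(1+R/\varepsilon))$ levels, with at most $4R/\varepsilon$ calls on each level. Each call deletes $O_H(q\sqrt{R\theta})$ vertices. For small $\theta$, at most $\varepsilon q/2$ vertices are deleted in total.

Let $S$ consist of the vertices all of whose copies were deleted. Then $s(S)\le\varepsilon/2$. The surviving copies of a component of $G-S$ are connected. So this component had at most $\varepsilon q/2+\varepsilon q/2$ copies, and its weight is at most $\varepsilon$. □

### 3.2. Small Items

We now find a fractional solution below a point of a sparse cone, and round it. Building convex combinations from an approximation algorithm goes back to Carr and Vempala [8]. Merging a few solutions one after another follows the work on matchings [9, 16].

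**Lemma 13.** *Under the assumptions of Theorem 10, for all $d$ and $\varepsilon\in(0,1)$ there are $\theta>0$ and a randomized polynomial-time algorithm with the following property. Given $G\in\mathcal C$ and rational $f_1,\dots,f_d\in[0,\theta]^V$, it outputs a list of independent sets. For every independent $I$ with all $f_i(I)\le1$, some listed $J$ satisfies $|f_i(J)-\rho f_i(I)|\le\varepsilon$ for all $i$.*

*Proof.* Put
$$\varepsilon_1=\varepsilon/5,\qquad K=2d/\varepsilon_1,\qquad k=\lceil3dK/\varepsilon_1^2\rceil,\qquad\varepsilon_2=\frac{\varepsilon_1}{k(d+1)}.$$
Let $\theta_0$ be given by Lemma 12 for $H$, $R=kK$ and $\varepsilon_2$. Set $\theta=\theta_0/d$ and $\delta=\theta_0/(4k^2d^2)$. Let $s=\sum_if_i$, and write $s\circ y$ for the coordinatewise product.

*Step 1: A polytope containing $I$.* We try every $\delta$-sparse cone $Y$ from Theorem 4 and all multiples $\tau_1,\dots,\tau_d\in[0,1]$ of $\varepsilon_1$. For each choice let
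$$P=\bigl\{y\in[0,1]^V:\ s\circ y\in Y,\ \ \tau_i\le f_i\cdot y\le\min\{1,\tau_i+\varepsilon_1\}\text{ for all }i\bigr\},$$
and skip the choice if $P$ is empty. We analyze a choice with $\mathbf 1_I\in P$, which exists by Theorem 4. Every $y\in P$ then satisfies
$$|f_i\cdot y-f_i(I)|\le\varepsilon_1,\qquad e(s\circ y,s\circ y)\le\delta d^2.\tag{4}$$

*Step 2: A convex combination.* We use the multiplicative weights method [3]. It chooses distributions $z^1,\dots,z^T$ on $V$, and learns a vector $\ell^t\in[-1,1]^V$ after choosing $z^t$. For a suitable $T\ge n/\varepsilon_1$, polynomial in $n$, it guarantees
$$\frac1T\sum_t\ell^t(v)\ge\frac1T\sum_tz^t\cdot\ell^t-\frac{\varepsilon_1}n\qquad\text{for all }v.$$
In round $t$, let $A_t$ be the output of the MWIS algorithm for the weights $z^t$. Let $y^t$ minimize $z^t\cdot y$ over $P$, and put $\ell^t=\mathbf 1_{A_t}-\rho y^t$. Using basic solutions of the linear programs keeps all encoding lengths polynomial. We have $z^t\cdot\ell^t\ge0$, since
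$$z^t(A_t)\ge\rho z^t(I)\ge\rho z^t\cdot y^t.$$

Let $y\in P$ be the average of the $y^t$. Each vertex $v$ lies in at least a fraction $\rho y(v)-\varepsilon_1/n$ of the sets $A_t$. Delete it from some of them, if necessary, so that it lies in at most $\lfloor T\rho y(v)\rfloor$ sets. The average $x$ of the incidence vectors now satisfies $x\le\rho y$ and $|f_i\cdot x-\rho f_i\cdot y|\le\varepsilon_1$.

Split each $A_t$ greedily into at most $1+2s(A_t)/K$ sets of $s$-weight at most $K$, keeping an empty $A_t$ as one set. As $s\cdot x\le d$, we obtain between $T$ and $(1+\varepsilon_1)T$ sets. Their average $x'$ satisfies $x'\le y$ and $|f_i\cdot x'-f_i\cdot x|\le\varepsilon_1$.

*Step 3: Selecting $k$ sets.* Draw $B_1,\dots,B_k$ independently and uniformly from these sets, and let $U$ be their union. The variance of $f_i(B_j)$ is at most $K$. By Chebyshev's inequality, with probability at least $2/3$,
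$$\Bigl|\frac1k\sum_jf_i(B_j)-f_i\cdot x'\Bigr|\le\varepsilon_1\qquad\text{for all }i.\tag{5}$$
Every edge within $U$ joins two different sets $B_j$. Thus (4) gives $\mathbb E\,e(s|_U,s|_U)\le k^2\delta d^2=\theta_0/4$. With probability at least $3/4$,
$$e(s|_U,s|_U)\le\theta_0.\tag{6}$$
So some $k$-tuple satisfies both (5) and (6). The algorithm tries all $k$-tuples satisfying (6).

*Step 4: Merging.* Let $A,B\subseteq U$ be independent sets and let $\lambda\in[0,1]$. The graph $G[A\cup B]$ is a bipartite member of $\mathcal C$. By (6), Lemma 12 splits it into a separator and components $O_1,O_2,\dots$, each of $s$-weight at most $\varepsilon_2$. Compute a vertex of the nonempty polytope
$$\Bigl\{t:\ 0\le t_j\le1,\quad\sum_j(t_j-\lambda)\bigl(f_i(A\cap O_j)-f_i(B\cap O_j)\bigr)=0\text{ for all }i\Bigr\}.$$
It has at most $d$ fractional coordinates. Take $A\cap O_j$ if $t_j=1$, and $B\cap O_j$ otherwise. The union $J$ is independent. Only the separator and the fractional coordinates cause errors, so
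$$|f_i(J)-\lambda f_i(A)-(1-\lambda)f_i(B)|\le(d+1)\varepsilon_2.$$

Start with $J_1=B_1$, and obtain $J_j$ by merging $J_{j-1}$ and $B_j$ with $\lambda=(j-1)/j$. Add $J_k$ to the list. The value $f_i(J_k)$ differs from $\frac1k\sum_jf_i(B_j)$ by at most $k(d+1)\varepsilon_2=\varepsilon_1$. Together with (4), the two errors of Step 2, and (5), the total error is at most $5\varepsilon_1=\varepsilon$. □

### 3.3. Arbitrary Items

*Proof of Theorem 10.* A $\rho$-approximation is also a $\rho'$-approximation for $\rho'=\rho-\varepsilon/4$. Take $\theta$ from Lemma 13 for the ratio $\rho'$ and the error $\varepsilon/8$. Let $q=\lceil2d/(\theta\varepsilon)\rceil$.

Given $I$, let $Z\subseteq I$ contain, for each $i$, the $q$ vertices of $I$ with the largest $f_i$-values. If $|I|<q$, take $Z=I$. Every $v\in I\setminus Z$ has $f_i(v)\le f_i(I)/q$ for all $i$. Put $t_i=f_i(I\setminus Z)$. There is a number $b_i\in[t_i,2t_i]$ that is either 0 or of the form $2^jf_i(v)$ with $0\le j\le\lceil\log_2n\rceil$. The algorithm tries all independent sets $Z$ of size at most $dq$ and all such numbers $b_i$.

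Delete $Z$, its neighbors, and every vertex $v$ with $f_i(v)>\theta b_i$ for some $i$. At most $d/\theta$ vertices of $I\setminus Z$ are deleted. The remaining set $I'$ therefore satisfies
$$t_i-\tfrac\varepsilon2f_i(I)\le f_i(I')\le t_i.$$
Apply Lemma 13 to the remaining graph and the vectors $f_i/b_i$, read as zero if $b_i=0$. Output $Z\cup J'$ for each set $J'$ returned. One of these sets satisfies
$$|f_i(J')-\rho'f_i(I')|\le\varepsilon b_i/8\le\varepsilon t_i/4\qquad\text{for all }i.$$
Then $f_i(J')\le\rho t_i\le t_i$, so $f_i(Z\cup J')\le f_i(I)$. Moreover,
$$f_i(Z\cup J')\ge\rho'f_i(I)-\tfrac\varepsilon2f_i(I)-\tfrac\varepsilon4f_i(I)=(\rho-\varepsilon)f_i(I).\qquad\square$$

**Remark 1.** The MWIS algorithm is called only on induced subgraphs of the input. It may be randomized, since we can repeat each call and keep the best answer.

### 3.4. Applications

Apply Theorem 10 to the profit vector and all weight vectors, and return the best feasible set in the list. For an optimal solution $I$, the set $J$ of the theorem respects every capacity. Conversely, MWIS is a special case of KCG. We obtain the following.

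**Corollary 14.** *Let $\mathcal C$ be a hereditary class whose bipartite members exclude a fixed induced minor, and fix the number of budgets. A polynomial-time approximation with constant ratio $\rho$ for MWIS on $\mathcal C$ gives a randomized polynomial-time $(\rho-\varepsilon)$-approximation for KCG on $\mathcal C$, for every fixed $\varepsilon>0$. In particular, KCG has a randomized PTAS on $\mathcal C$ if and only if MWIS has one.*

Recall that $\mathcal S$ consists of the graphs whose components are paths or subdivided claws. Let $S_t$ be the subdivided claw with three legs of length $t$.

**Lemma 15.** *For every $F\in\mathcal S$, the $F$-free bipartite graphs exclude a fixed induced minor.*

*Proof.* For $t=|V(F)|$, the graph $F$ is an induced subgraph of $t$ disjoint copies of $S_t$. It suffices to show that a bipartite graph with an induced minor $S_{t+1}$ has an induced $S_t$ within the branch sets. Then $t$ disjoint copies of $S_{t+1}$ form an excluded induced minor.

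Let $O$ be the central branch set. In the branch sets of leg $i$, take a shortest path $Q_i$ from the outermost set to a vertex with a neighbor in $O$. Let $a_i$ be its first vertex. It has at least $t+1$ vertices, and only its last vertex has neighbors in $O$.

In $G[O\cup Q_1\cup Q_2\cup Q_3]$, take a shortest $a_1$–$a_2$ path $P$. Take also a shortest path $P'$ from $a_3$ to a vertex $x$ with a neighbor on $P$. If $x$ has just one such neighbor, then $P\cup P'$ induces a subdivided claw. Otherwise its first and last neighbors on $P$ are nonadjacent, as there are no triangles. Deleting the vertices between them leaves a subdivided claw with center $x$.

The first $t$ vertices of each $Q_i$ form a pendant path and cannot include the center. So all three legs have length at least $t$. □

**Corollary 16.** *KCG with any fixed number of budgets has a randomized PTAS on*

1. *fork-free graphs, where the fork is the claw with one edge subdivided;*
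2. *graphs with no induced disjoint union of $\ell$ claws, for fixed $\ell$;*
3. *$(F,K_{s,s})$-free graphs, for fixed $F\in\mathcal S$ and $s$;*
4. *perfect graphs excluding a fixed induced minor;*
5. *$F$-free perfect graphs, for fixed $F\in\mathcal S$.*

*Proof.* MWIS is polynomially solvable on the first three classes by [20], [7] and [11], respectively, and on perfect graphs by [17]. Apply Corollary 14, using Lemma 15 in all cases except the fourth. □

## 4. KCG on Perfect Graphs with Forbidden Induced Subgraphs

The last case of Corollary 16 is best possible under SSEH [27]. This hypothesis states that for every $\eta>0$ there is $\delta>0$ such that the following two cases are $\mathcal{NP}$-hard to distinguish for a $\Delta$-regular graph on $n$ vertices:

- some set of $\delta n$ vertices has at most $\eta\Delta\delta n$ outgoing edges;
- every set of $\delta n$ vertices has at least $(1-\eta)\Delta\delta n$ outgoing edges.

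The reduction below uses the expander replacement of Papadimitriou and Yannakakis [24], and subdivisions as in Alekseev [1]. For the related exact weight problem see Milanič and Monnot [21].

**Theorem 17.** *Let $\mathcal F$ be a finite set of graphs, and consider the perfect graphs that are $F$-free for all $F\in\mathcal F$. If $\mathcal F\cap\mathcal S\ne\emptyset$, then KCG with any fixed number of budgets has a randomized PTAS on this class. Otherwise, assuming SSEH, KCG with one budget is $\mathcal{NP}$-hard to approximate on this class within some constant less than 1.*

*Proof.* The first statement follows from Corollary 16. For the second, take an instance of the problem above with $\eta=1/4$. Let $z$ be the largest number of edges spanned by at most $\delta n$ vertices. The two cases give $z\ge3\delta\Delta n/8$ and $z\le\delta\Delta n/8$, respectively.

Replace each vertex by a group of $\Delta$ copies, one for each incident edge. On each group place a constant-degree expander in which every set of at most half the copies has at least as many outgoing edges as elements. For a set $T$ of at most $\delta\Delta n$ copies, let $c(T)$ count the expander edges leaving $T$. Let $\Phi(T)$ be the number of original edges inside $T$, minus $2c(T)$.

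Then $\max\Phi=z$. Indeed, rounding every group to its majority changes at most $c(T)$ copies. Removing whole groups to restore the size bound deletes at most $c(T)$ further copies. Each changed copy loses at most one original edge.

Now form a KCG instance of capacity $\delta\Delta n$.

- Each copy $u$ gives adjacent items $u^0,u^1$, with weights 0 and 1 and with the same large constant profit.
- Each original edge $uv$ gives an item of profit 1 adjacent to $u^0$ and $v^0$.
- Each expander edge $uv$ gives two items of profit 2, one adjacent to $u^0,v^0$ and the other to $u^1,v^1$.

All edge items have weight 0. The conflict graph is bipartite and has bounded degree. If a solution contains neither $u^0$ nor $u^1$, it can be improved by inserting $u^0$ and removing its neighbors. Taking $T=\{u:u^1\text{ is chosen}\}$, we see that the optimum is $z$ plus a known number.

Next consider *splitting* an item $v$ into a path $v',x,v''$. Its old neighbors are divided between $v'$ and $v''$. All three new items have profit $p_v$, and only $v'$ carries the weight of $v$. This preserves bipartiteness. It raises the optimum by exactly $p_v$: choosing $v$ corresponds to choosing both $v'$ and $v''$, and any other independent subset of the path has profit at most $p_v$.

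Splitting off two edges lowers a degree above 3, and splitting off one edge subdivides that edge twice. With $O(\Delta n)$ splittings we can therefore make the graph subcubic and then subdivide each edge more often than any member of $\mathcal F$ has vertices. Every induced subgraph with as few vertices as a member of $\mathcal F$ now belongs to $\mathcal S$. The graph is thus $F$-free for all $F\in\mathcal F$, and it is perfect because it is bipartite.

The total profit is $O(\Delta n)$, while the optima in the two cases differ by at least $\delta\Delta n/4$. A constant approximation ratio sufficiently close to 1 distinguishes them. □
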